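# UrnFlow: Near-Linear Step Complexity for Consistency Training with Data-Independent Noising

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency training learns a one-step generator by regressing a model at one time step on its own prediction at the next. It needs neither a teacher nor a Jacobian-vector product (JVP), but the finite step biases the generator. We ask how many time steps are needed when the noising process can be designed freely but may not depend on the data distribution. We study the population solution of the squared stop-gradient loss over unrestricted functions. For data in $[-1,1]^n$ and any fixed, sufficiently small accuracy, the answer is $n$, up to one logarithmic factor. For the upper bound we construct UrnFlow, a noising process on a latent code of polynomial length. It reaches per-coordinate Wasserstein error $\varepsilon$ with $\tilde O(n/\varepsilon^2)$ steps for every such distribution, with no smoothness assumption. Conversely, every data-independent noising process needs $\Omega(n/(\varepsilon\log n)+1/\varepsilon^2)$ steps. With $o(n/\log n)$ steps, the generator collapses toward zero on some distribution of sign vectors defined by parity checks. The optimal joint dependence on $n$ and $\varepsilon$ remains open.

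| Result | Noising process | Main restriction | Time steps |
|---|---|---|---|
| Li et al. (2024) | Gaussian | $L_f$-Lipschitz flow maps | $\tilde O(L_f^3n^{5/2}/\varepsilon)$ |
| Corollary 2 | UrnFlow | bounded data | $\tilde O(n/\varepsilon^2)$ |
| Theorem 3 | any data-independent process | worst-case bounded data | $\Omega(n/(\varepsilon\log n)+1/\varepsilon^2)$ |

**Table 1: Time steps for consistency training from scratch, with exact regression.** The first row uses the Euclidean 1-Wasserstein distance. The second holds for the unit ball of any norm, with error measured in that norm. The third uses per-coordinate error on the cube.

## 1 Introduction

Consistency models (Song et al., 2023) and their successors replace the iterative sampler of a diffusion model with one network evaluation. Continuous-time objectives such as MeanFlow (Geng et al., 2025) differentiate the network along a trajectory, which costs a JVP. SoFlow (Luo et al., 2025) shows that two forward passes at nearby times can do better in practice. Its gap between the two times is small, ending at $1/500$ of the remaining interval on ImageNet and $1/3200$ on CIFAR-10.

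How small does the gap have to be? The error bound of Luo et al. assumes bounded second derivatives and uses the marginal velocity, while training uses the conditional one. The guarantee of Li et al. (2024) depends on a Lipschitz constant of the unknown flow maps. Such constants can be very large for multimodal data. These results also leave open what can be gained from a different prior, latent space or interpolant.

In this work, we optimize over all of these choices at once. Let $N^\star(n,\varepsilon)$ be the smallest number of time steps for which a single noising process gives per-coordinate Wasserstein error at most $\varepsilon$ for every distribution on $[-1,1]^n$. The generator is the exact population solution of the squared consistency loss, defined in Section 3. For all $n\ge1$ and all $\varepsilon$ below a universal constant, we prove

$$
c\left(\frac{n}{\varepsilon\log(2n)}+\frac1{\varepsilon^2}\right)\;\le\;N^\star(n,\varepsilon)\;\le\;C\,\frac{n}{\varepsilon^2}\log^9\frac1\varepsilon. \tag{1}
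$$

Here and below, $c$ and $C$ are positive universal constants. The bounds determine the exponent of $n$ at fixed $\varepsilon$ and the exponent of $\varepsilon$ at fixed $n$.

Both proofs view the learned generator as the conditional mean of an exact but randomized sampler. Training succeeds when two runs of this sampler from the same noise return the same data point. UrnFlow makes the sampler a strongly reinforced urn whose winner is almost determined by the noise. For the lower bound, we show that agreement requires steps at which the posterior is undecided about some likely data point. A fixed step can be of this kind for only a few values of the data entropy, and there are order $n$ values to cover.

## 2 Related Work

**Few-step Generative Models.** Consistency training (Song et al., 2023; Song & Dhariwal, 2024) and SoFlow use pairs of points on a conditional path, as in Flow Matching (Lipman et al., 2023). Wang et al. (2024) interpret it as temporal-difference learning, which is the view behind our Section 3. Lyu et al. (2023) and Dou et al. (2024) give convergence and statistical guarantees under regularity assumptions. The closest result to our upper bound is that of Li et al. (2024), who count the steps of the same stagewise regression for Gaussian noising. Shen et al. (2026) and Nath et al. (2026) study stationary points and optimization of stop-gradient flow map losses. Shared Gumbel noise has been used to distill discrete teachers (Chen et al., 2026; Kim et al., 2026). UrnFlow has no teacher.

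**Lower Bounds.** Tsimpos et al. (2026) prove obstructions to exactly straight flows with independent endpoints. Query lower bounds for diffusion samplers (see arXiv:2612.31494) count score evaluations. Chen et al. (2025) use codes of unknown rate as hard instances for masked diffusion schedules. We use the same kind of instance, but allow an arbitrary channel at every step. Our averaging over rates combines random hashing (Valiant & Vazirani, 1986) with a potential argument similar to the pinning lemma (Montanari, 2008).

**Replicability and Urns.** Agreement under shared randomness is the notion of replicability of Impagliazzo et al. (2022), and our $1/\varepsilon^2$ term parallels their bound for the coin problem. The construction draws on the Gumbel-max trick (see Maddison et al., 2014), Rubin's continuous-time embedding of reinforced urns (Davis, 1990), and the codes of Kautz & Singleton (1964). Appendix A.2 follows the coupling approach to Poisson approximation (Barbour et al., 1992).

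## 3 Preliminary: Consistency Training

Let $Y\sim\mu$ be a bounded data point in $\mathbb R^n$. An *$N$-step noising process* assigns to each value of $Y$ a joint law of states $(X_0,\dots,X_N)$, such that $X_0=Y$ and the law of $X_N$ does not depend on $Y$. The process is *data-independent* if this assignment is the same for every $\mu$. The states may lie in any standard Borel spaces and need not form a Markov chain.

With $f_0$ the identity, the consistency loss at step $j$ is

$$
\mathcal L_j=\mathbb E\,\|f_j(X_j)-f^-_{j-1}(X_{j-1})\|_2^2,
$$

where the minus sign denotes a stop-gradient. Over unrestricted functions, its stationary point is

$$
f_j(X_j)=\mathbb E[f_{j-1}(X_{j-1})\mid X_j],\qquad j=1,\dots,N. \tag{2}
$$

The one-step generator is $f_N(Z)$, where the *seed* $Z$ has the law of $X_N$. Its *error* is the 1-Wasserstein distance between the law of $f_N(Z)$ and $\mu$. Unless stated otherwise, we use the per-coordinate norm $\|x\|=\frac1n\sum_i|x_i|$.

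For the linear schedule $x_t=(1-t)x_0+tx_1$, the target point $x_t+(x_1-x_0)(l-t)$ of SoFlow equals $x_l$. Thus (2) describes its solution consistency loss on a finite time grid, with destination $s=0$, no guidance and no adaptive weighting.

**The Unrolled Sampler.** Let $\pi_j(\cdot\mid X_j)$ be the posterior of $Y$. Start from $\tilde X_N=Z$. For $j=N,\dots,1$, draw $Y_j\sim\pi_j(\cdot\mid\tilde X_j)$, and then draw $\tilde X_{j-1}$ from the law of $X_{j-1}$ given $(X_j,Y)=(\tilde X_j,Y_j)$. Call the output $W=\tilde X_0=Y_1$. By induction,

$$
(\tilde X_j,Y_j,\tilde X_{j-1})\overset{d}{=}(X_j,Y,X_{j-1}),\qquad f_j(\tilde X_j)=\mathbb E[W\mid\tilde X_j]. \tag{3}
$$

In particular, $W\sim\mu$. Let $W'$ be the output of a second run, conditionally independent given $Z$. In any norm, Jensen's inequality gives

$$
\text{error}\le\mathbb E\|f_N(Z)-W\|\le\mathbb E\|W-W'\|. \tag{4}
$$

For finitely supported data, we call $\delta=\mathbb P(W\ne W')$ the *disagreement*.

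**Inexact Training.** Suppose $\hat f_0$ is the identity, and let $e_j=\mathbb E\|\hat f_j(X_j)-\mathbb E[\hat f_{j-1}(X_{j-1})\mid X_j]\|$ be the regression error at step $j$. Conditional expectation is a contraction, so $\mathbb E\|\hat f_N(Z)-f_N(Z)\|\le\sum_je_j$. Our upper and lower bounds on the error therefore hold for $\hat f_N$ up to this additive term.

## 4 UrnFlow

### 4.1 Formulations

We first treat data taking one of $K\ge2$ values, which we call symbols. Given a parameter $h\in(0,1/8]$, set

$$
q=e^{-h},\quad T=\Big\lceil\tfrac2h\log\tfrac Kh\Big\rceil,\quad \lambda=2^{-1/T},\quad B=\Big\lceil\log_2\tfrac1h\Big\rceil,\quad M=BT,\quad \rho=M^{-4}.
$$

**Latent Code.** Each symbol $y$ is encoded by the indicator vector $\phi(y)\in\{0,1\}^m$ of a set $C_y$, where

$$
|C_y|=k,\qquad |C_x\cap C_y|\le\rho k\quad\text{for }x\ne y.
$$

One-hot vectors satisfy this with $m=K$. For a short code, let $D=\lceil\log_2K\rceil$ and choose a prime $k\in[D/\rho,2D/\rho]$. Read the $D$ binary digits of $y$ as the coefficients of a polynomial over $\mathbb F_k$, and let $C_y\subset\mathbb F_k^2$ be its graph. Two such graphs share fewer than $D$ points. The length $m=k^2$ is polynomial in $\log K$ and $1/h$.

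The *level* of $y$ in a vector $u\in\mathbb Z_{\ge0}^m$ is $L_y(u)=\min_{i\in C_y}u_i$.

**One Round.** A round uses independent geometric variables $\xi_1,\dots,\xi_m,H$, with

$$
\mathbb P(\xi_i\ge a)=q^{a/k},\qquad\mathbb P(H\ge a)=\lambda^a,\qquad a=0,1,2,\dots
$$

We list its states from noise toward data. The opening state is $(\xi,H)$. It is followed, for a countdown $t=M,M-1,\dots,0$, by

$$
\begin{cases}(\xi,H)&\text{if }H<t\quad\text{(waiting)},\\ \xi+(H-t)\,\phi(Y)&\text{if }H\ge t\quad\text{(moving)}.\end{cases}
$$

The path is a straight line with a random delay, and the delay is no longer recorded once the motion starts. The round *succeeds* if $L_Y(\xi+H\phi(Y))\ge T$. The probability of success does not depend on $Y$ and is at least $\mathbb P(H\ge T)=1/2$.

**The Full Process.** UrnFlow runs up to $B$ rounds with independent pairs $(\xi,H)$. Each state of a round also carries the pairs of later rounds, but not those of earlier rounds. After a success, all remaining states equal $Y$. The last state $X_0$ equals $Y$ in every case.

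This is a data-independent process with $N=B(M+2)$ steps. With the short code, any two consecutive states can be computed from one symbol and the noise in a number of arithmetic operations polynomial in $\log K$ and $1/h$.

### 4.2 Learning Objectives

We train with the losses $\mathcal L_j$ unchanged. The model reads a latent state and outputs a vector in data space. To see what it learns, we compute the posterior.

Subtracting $\alpha\phi(y)$ from $u$ multiplies $\mathbb P(\xi=u)$ by $q^{-\alpha}$ if $\alpha\le L_y(u)$, and by zero otherwise. Hence, within a round,

$$
\mathbb P(\text{moving state }u\text{ at countdown }t\mid Y=y)=\lambda^t(1-\lambda)\,\mathbb P(\xi=u)\,w(L_y(u)),\qquad w(a)=\sum_{\alpha=0}^a(\lambda/q)^\alpha. \tag{5}
$$

The posterior at a moving state is therefore

$$
\pi(y\mid u)\propto\mu_y\,w(L_y(u)). \tag{6}
$$

It does not depend on $t$, which is the purpose of the hidden geometric delay.

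When $H\le M$, the unrolled sampler runs a round as follows.

1. Start from $u=\xi$.
2. Repeat $H$ times: draw $y$ from (6) and add $\phi(y)$ to $u$.
3. Draw one more symbol from (6). The *outcome* is that symbol if its level is at least $T$, and failure otherwise.

This is an urn in which a symbol's weight grows exponentially with its level. Even if every $\mu_y$ is exponentially small, the noise gives a few symbols enough of a head start to be drawn many times. Their draws average out, so the noise nearly determines the winner.

### 4.3 Generation Guarantees

**Theorem 1.** *For $K\ge2$ and $\varepsilon\in(0,1/2]$, there is a choice of $h$ for which UrnFlow has*

$$
N\le C\,\varepsilon^{-2}\log(K/\varepsilon)\log^8(1/\varepsilon)
$$

*steps, states of dimension polynomial in $\log K$ and $1/\varepsilon$, and disagreement at most $\varepsilon$ for every distribution on the $K$ symbols.*

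**Proof.** Appendix A shows that two runs of one round from the same $(\xi,H)$ have different outcomes with probability $\delta_1\le C\sqrt h\log^3(1/h)$. By (3), a run reaches round $b$ with probability at most $2^{1-b}$, and that round uses fresh noise. Thus $\delta\le2\delta_1+2^{-B}$. Take $h=c\varepsilon^2/\log^6(1/\varepsilon)$ with $c$ small. ∎

**Corollary 2.** *Let $\varepsilon\in(0,1/2]$, and let $f_N$ be the population solution (2).*

*(a) For any norm on $\mathbb R^n$, there is a data-independent process with $N\le Cn\varepsilon^{-2}\log^9(1/\varepsilon)$ whose error in that norm is at most $\varepsilon$ for every distribution on the unit ball.*

*(b) With the same bound on $N$, UrnFlow makes the law of $\operatorname{sign}f_N(Z)$ lie within total variation $\varepsilon$ of $\mu$, for every $\mu$ on $\{-1,1\}^n$.*

**Proof.** For (a), partition the ball into at most $(3/\varepsilon)^n$ cells of diameter at most $2\varepsilon$. Apply Theorem 1 to the cell index and append one step that reveals $Y$. The two runs end in the same cell with probability at least $1-\varepsilon$, so (4) bounds the error by $4\varepsilon$.

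For (b), take $K=2^n$ and write $g(y)=\mathbb P(W=y\mid Z)$. If $\max g>1/2$, then $\operatorname{sign}f_N(Z)$ is the maximizer of $g$. In all cases,

$$
\mathbb P(\operatorname{sign}f_N(Z)\ne W\mid Z)\le2(1-\max g)\le2\Big(1-\sum_yg(y)^2\Big).
$$

The right side has mean $2\delta$. Rescaling $\varepsilon$ finishes both parts. ∎

The cube lies in the unit ball of the per-coordinate norm, so (a) gives the upper bound in (1).

## 5 Comparison with All Noising Processes

### 5.1 Settings

Identify $\{-1,1\}^n$ with $\mathbb F_2^n$. A *parity distribution* is the uniform distribution on an affine subspace. It can be recovered from $O(n)$ samples by linear algebra, so the following obstruction is not statistical.

**Theorem 3.** *Fix any data-independent $N$-step noising process on $\{-1,1\}^n$, and let $f_N$ be the population solution (2).*

*(a) For some parity distribution, the error is at least*

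$$
c\min\Big\{1,\ \frac{n}{N\log(2n)}+\frac1{\sqrt N}\Big\}.
$$

*(b) For some parity distribution,*

$$
\frac1n\,\mathbb E\|f_N(Z)\|_2^2\le C\Big(\frac{N\log(2n)}n\Big)^{1/4}.
$$

Part (a) gives the lower bound in (1). Every data point has $\frac1n\|y\|_2^2=1$, so (b) describes a complete collapse when $N=o(n/\log n)$. For example, the rule $l=(1-r)t$, stopped at $t_{\min}$, has about $r^{-1}\log(1/t_{\min})$ steps. In our setting it needs $r$ of order at most $1/n$, up to logarithmic factors, whatever data-independent prior and encoder are used.

### 5.2 Agreement Requires Ambiguous Steps

Write $\pi_j(y)=\pi_j(y\mid X_j)$ and define the total *ambiguity*

$$
Q=\sum_{j=1}^N\mathbb E\max_y\pi_j(y)(1-\pi_j(y)).
$$

A step contributes little if its posterior is either diffuse or concentrated on one point.

**Lemma 4.** *If $\mu$ is finitely supported and $\max_y\mu_y\le1/2$, then*

$$
\delta\ge c\min\Big\{1,\frac1Q+\frac1{\sqrt N}\Big\},\qquad 1-\delta\le4\sqrt Q.
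$$

**Proof.** Let $g_j(y)$ be the probability that the sampler outputs $y$, as a function of its state at step $j$. Along a run, $g_N,\dots,g_0$ is a martingale ending at a unit vector. With $\Delta_j=g_{j-1}-g_j$, we have

$$
\sum_j\mathbb E\|\Delta_j\|_2^2=\delta,\qquad\mathbb E(1-\|g_j\|_2^2)\le\delta. \tag{7}
$$

By (3), these relations also hold when the functions are evaluated on the noising process, and there $\mathbb E[\Delta_j\mid X_j]=0$.

For the first claim, work on the noising process. Fix a smooth $\psi:[0,1]\to[0,1]$ that equals $0$ on $[0,2/3]$ and $1$ on $[5/6,1]$. Then $\mathbb E\psi(g_0(Y))=1$. Also $\mathbb E\psi(g_N(Y))\le1/2$, because $Y$ is independent of $X_N$ and at most one entry of $g_N$ exceeds $2/3$. Taylor expansion and (7) give

$$
\frac12\le C\delta+\sum_j\mathbb E\sum_y\psi'(g_j(y))\,\big(\mathbf 1_{Y=y}-\pi_j(y)\big)\,\Delta_j(y).
$$

The terms containing $\pi_j(y)$ could be inserted because they have mean zero. By Cauchy–Schwarz, the last sum is at most $\sqrt{\delta A}$, where

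$$
A=\sum_j\mathbb E\sum_y\psi'(g_j(y))^2\,\pi_j(y)(1-\pi_j(y)).
$$

At most one $y$ has $\psi'(g_j(y))\ne0$, so $A\le CQ$. When such a $y$ exists, $1-\|g_j\|_2^2\ge1/6$, which has probability at most $6\delta$. Hence also $A\le CN\delta$. Therefore either $\delta\ge c$, or both $\delta Q\ge c$ and $N\delta^2\ge c$.

For the second claim, work on the sampler and assume $Q<1$. Add an independent $Y_{N+1}\sim\mu$. Given $\tilde X_j$, the draws $Y_{j+1}$ and $Y_j$ are independent with law $\pi_j$. Thus

$$
R=\sum_{j=1}^Ng_j(Y_j)\mathbf 1_{Y_j\ne Y_{j+1}}\quad\text{satisfies}\quad\mathbb ER\le Q.
$$

If $Y_{N+1}\ne W$, some $j$ has $Y_j=W\ne Y_{j+1}$, and so $R\ge\min_jg_j(W)$. The $j=N$ term of $Q$ shows that $\mathbb P(Y_{N+1}=W)\le\max_y\mu_y\le2Q$.

For $\theta\in(0,1)$, stop the martingale $g_j(y)$ when it first falls to $\theta g_N(y)$ or below. This gives

$$
\mathbb P\big(W=y,\ \min_jg_j(y)\le\theta g_N(y)\mid Z\big)\le\theta g_N(y).
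$$

Summing over $y$ and combining the three estimates yields

$$
1-\delta=\mathbb Eg_N(W)\le2Q+\theta+Q/\theta.
$$

Take $\theta=\sqrt Q$. ∎

### 5.3 Each Step Is Ambiguous at Few Entropies

**Lemma 5.** *Fix a data-independent process and a linear subspace $\mathcal C\subset\mathbb F_2^n$ of dimension $d\ge1$. Some parity distribution supported on at least two points of $\mathcal C$ has*

$$
Q\le\frac Nd\big(1+2\log(1+d)\big).
$$

**Proof.** Draw $Y$ uniformly from $\mathcal C$ and run the process. Independently, draw i.i.d. uniform linear functionals $\chi_1,\dots,\chi_d$ on $\mathcal C$, and put

$$
\mathcal S_r=\{y\in\mathcal C:\chi_i(y)=\chi_i(Y)\text{ for all }i\le r\}.
$$

Given the first $r$ functionals and their values at $Y$, the point $Y$ is uniform on $\mathcal S_r$. Fix a step $j$, and let $p_r(y)$ be the posterior given this information and $X_j$. By data-independence, $p_r$ is exactly the posterior $\pi_j$ for the uniform distribution on $\mathcal S_r$.

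For each $y$, the sequence $p_r(y)$ is a martingale in $r$. Its next value is zero with conditional probability at least $(1-p_r(y))/2$. The convex function $\Phi(p)=p\log(1+dp)$ satisfies

$$
\Phi(0)-\Phi(p)+p\,\Phi'(p)=\frac{dp^2}{1+dp}\ge\max\Big\{0,\,p-\frac1d\Big\}.
$$

It lies above its tangent at every other point as well. Therefore

$$
\mathbb E\sum_y\big[\Phi(p_{r+1}(y))-\Phi(p_r(y))\big]\ge\frac12\Big(\mathbb E\max_yp_r(y)(1-p_r(y))-\frac1d\Big).
$$

The potential $\sum_y\Phi(p_r(y))$ lies in $[0,\log(1+d)]$. Summing over $r<d$ gives

$$
\sum_{r=0}^{d-1}\mathbb E\max_yp_r(y)(1-p_r(y))\le1+2\log(1+d).
$$

Now sum over $j$, and choose $r<d$ and a realization of $\mathcal S_r$ whose ambiguity is at most the average. This set has at least $2^{d-r}\ge2$ points. ∎

**Proof of Theorem 3.** For $\beta\in(0,1/2]$, there is a linear subspace of dimension $d=\lfloor\beta^2n/2\rfloor$ whose distinct sign vectors satisfy $\langle x,y\rangle\le\beta n$. Indeed, a random linear map from $\mathbb F_2^d$ sends each nonzero vector to a uniform sign vector. By Hoeffding's inequality, the property fails with probability at most $(2^d-1)e^{-\beta^2n/2}<1$. For data supported on this subspace,

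$$
\frac1n\mathbb E\|f_N(Z)\|_2^2=\frac1n\mathbb E\langle W,W'\rangle\le1-\delta+\beta\delta. \tag{8}
$$

For (a), take $\beta=1/2$. If $n<8$, use the subspace of the two constant sign vectors instead. Since $f_N(Z)\in[-1,1]^n$, its error is at least

$$
\frac1n\sum_i\mathbb E\big(1-|f_N(Z)_i|\big)\ge\frac12\Big(1-\frac1n\mathbb E\|f_N(Z)\|_2^2\Big)\ge\frac\delta4.
$$

Lemmas 4 and 5 give the claim.

For (b), take $\beta=(N\log(2n)/n)^{1/4}$. If $\beta>1/2$, the claim is trivial. Otherwise $\beta^2n\ge2$, so $d\ge\beta^2n/4$, and Lemma 5 gives a distribution with $Q\le C\beta^2$. By Lemma 4, the right side of (8) is at most $4\sqrt Q+\beta\le C\beta$. ∎

## 6 Conclusion

With the best data-independent noising process, squared-loss consistency training on bounded data needs a number of time steps that is nearly linear in the dimension. The upper bound needs no JVP, teacher or smoothness assumption. At fixed small accuracy, no other such process can save more than a logarithmic factor.

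The results concern the bias of the population objective. We do not bound the network size, sample size or optimization time needed to fit (2), and the latent length of UrnFlow is a large polynomial. The lower bound does not cover adaptive loss weights, model-predicted velocities, minibatch couplings or nonlinear post-processing of the output. The joint rate, which lies between $n/\varepsilon+1/\varepsilon^2$ and $n/\varepsilon^2$ up to logarithms, is left open.

# Appendix

## A Theoretical Analysis of One Round

We prove that two runs of a round from the same $(\xi,H)$ have different outcomes with probability at most $C\sqrt h\log^3(1/h)$. The first two steps remove the effect of overlaps between codewords. The third analyzes the resulting independent urn.

Discard symbols with $\mu_y=0$, and write $L_y=L_y(\xi)$, so that $\mathbb P(L_y\ge a)=q^a$. Our parameters satisfy

$$
T\ge1/h,\qquad Kq^{T/2}\le h,\qquad(1-\lambda)T\le1,\qquad\mathbb P(H>M)\le h,\qquad\rho M^3\le h.
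$$

For $x\ne y$, let $U_{xy}$ and $V_{xy}$ be the minima of $\xi$ over $C_x\cap C_y$ and $C_x\setminus C_y$, with $\min\emptyset=\infty$. Then

$$
\mathbb P(U_{xy}<T)\le\rho hT,\qquad\mathbb P(V_{xy}\ge a)\le q^{(1-\rho)a},\qquad\mathbb P(U_{xy}<V_{xy}\mid L_x\ge a)\le\rho. \tag{9}
$$

The last bound holds because the coordinates in $C_x$ remain exchangeable under the conditioning.

### A.1 Removing Interference

The *ideal urn* starts from the levels $L_y$. It draws $y$ with probability proportional to $\mu_yw(\text{current level of }y)$ and raises only that level by one. Its outcome is the first symbol to attain a level of at least $T$, if this happens within $H$ draws, and failure otherwise. Initial ties are broken by a fixed order.

**Lemma 6.** *Given the seed, a run of a round can be coupled with the ideal urn so that the outcomes differ with overall probability at most $Ch$.*

**Proof.** We may discard the event $H>M$. Call a symbol *disturbed* once a draw of another symbol has raised its level. Call a run *clean* if it never draws a disturbed symbol.

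After the same sequence of draws, all actual weights are at least the ideal weights, with equality for undisturbed symbols. So each clean sequence is at least as likely under the ideal urn as under the actual one. We can therefore couple the two sequences to agree whenever the actual run is clean.

Let $\eta_t$ be the posterior mass, at countdown $t$, of the other symbols whose levels would be raised by the current draw. Set $\eta_t=0$ at waiting states. At $u=\xi$, adding $\phi(y)$ raises the level of $x$ exactly when $U_{xy}<V_{xy}$. By (3), the law of the state is given by (5). The normalizer in (6) is at least one, so

$$
\mathbb E\eta_t\le(1-\lambda)\sum_{x\ne y}\mu_x\mu_y\,\mathbb E\big[w(L_x)w(L_y)\mathbf 1_{U_{xy}<V_{xy}}\big].
$$

Here $w(L_y)\le w(V_{yx})$, which is independent of the coordinates in $C_x$. Expanding $w$ and using (9), we obtain

$$
\mathbb E\big[w(L_x)\mathbf 1_{U_{xy}<V_{xy}}\big]\le\frac{\rho}{1-\lambda},\qquad\mathbb Ew(V_{yx})\le\sum_{\alpha\ge0}(\lambda q^{-\rho})^\alpha\le CT.
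$$

Thus $\mathbb E\eta_t\le C\rho T$.

Suppose the run is clean before the draw at countdown $t$. A disturbed symbol has kept its level since its latest disturbance. That disturbance multiplied its weight by at most three, since $w(a+1)=1+(\lambda/q)w(a)\le3w(a)$. The total weight never decreases. Hence the disturbed symbols have posterior mass at most $3\sum_{t'>t}\eta_{t'}$. Summing over $t$, the run is unclean with probability at most $C\rho TM^2\le Ch$.

Finally, by (3), the last state and last draw are distributed as $(\xi+H\phi(Y),Y)$. By (9), a symbol other than the last draw has level at least $T$ with probability at most $Kq^{(1-\rho)T}\le h$. On a clean run without such a symbol, the last draw has its ideal level and all other ideal levels are below $T$. The two outcomes then agree. ∎

### A.2 Making the Levels Independent

We embed the ideal urn in continuous time. Each symbol $y$ moves from level $a<T$ to $a+1$ at rate $\mu_yw(a)$, and stays put at levels $T$ and above. Given the initial levels, these processes are independent. Until some symbol reaches $T$, the order of their jumps has the law of the ideal urn. We generate the $i$-th holding time of each symbol, in each of the two runs, by dividing a separate standard exponential variable by the current rate.

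Set $S=2\log(1/h)$. Call $y$ *active* if $L_y\ge T$ or if it jumps in either run by time $S$. The *record* $O_y$ of an active symbol consists of $\min(L_y,T)$ and its jump times up to $S$ in both runs. For an inactive symbol, $O_y=\emptyset$.

**Lemma 7.** *The joint law of the records is within total variation $Ch$ of the product of its marginals.*

**Proof.** Let $p_a=(1-q)q^a$ and $w_1(a)=\sum_{\alpha=0}^aq^{-\alpha}$. For $a\le T$,

$$
\tfrac12w_1(a)\le w(a)\le w_1(a),\qquad p_aw_1(a)=1-q^{a+1}. \tag{10}
$$

Hence the probability $\gamma_y$ that $y$ is active is at most $q^T+2\mu_yST$, and $\sum_y\gamma_y\le3ST$. Given its exponential variables, a symbol is active exactly when its initial level is at least some threshold $a\le T$.

Fix $y$. Resample the coordinates of $\xi$ in $C_y$, keeping all other randomness, and let $\hat O_{-y}$ be the resulting records of the other symbols. They have the law of $O_{-y}$ and are independent of $O_y$. For any test function $F$ with values in $[0,1]$, subtracting $F(\emptyset,\cdot)$ from both terms shows that

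$$
\big|\mathbb EF(O_y,O_{-y})-\mathbb EF(O_y,\hat O_{-y})\big|\le2\sum_{x\ne y}\mathbb P(O_y\ne\emptyset,\ O_x\ne\hat O_x). \tag{11}
$$

For $O_x\ne\hat O_x$, two events must occur.

1. Either $U_{xy}$ or its resampled value is below $T$. Conditioning on the activity of $y$ only increases $U_{xy}$ stochastically, so this has conditional probability at most $2\rho hT$.
2. The symbol $x$ would be active if started at $V_{xy}$. By (9), this has probability at most $q^{-\rho T}\gamma_x\le C\gamma_x$.

The second event is independent of the first event and $O_y$ jointly. So (11) is at most $C\rho hT\gamma_y\sum_x\gamma_x$. Splitting off the records one at a time and adding these errors gives total variation at most $C\rho hT^3S^2\le Ch$. ∎

### A.3 Agreement of the Independent Urn

Let $\mathcal G$ be the event that all $L_y<T$ and that, in each run, some symbol reaches $T$ by time $S$. The event that $\mathcal G$ holds and the ideal outcomes agree is determined by the records and $H$. The variable $H$ is independent of the records. By Lemmas 6 and 7, it remains to prove the following.

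**Lemma 8.** *If the initial levels are independent, then with probability at least $1-C\sqrt h\,S^3$, the event $\mathcal G$ holds and the two ideal outcomes agree.*

**Proof.** Let $\Theta_y$ be the first time at which $y$ has level at least $T$, and let $J_y(s)$ count its jumps up to time $s$. Primes refer to the second run. A bar denotes the minimum with $S$.

*Step 1: arrival rates.* For $a<T$, let $F_a(s)$ be $w(a)$ times the probability that $y$ is at level $a$ at time $s$. The forward equations read

$$
\frac{d}{ds}F_a=\mu_yw(a)(F_{a-1}-F_a),\qquad F_{-1}=0.
$$

By (10), $F_a(0)\le1$, so induction on $a$ gives $F_a\le1$ at all times. Consequently,

$$
\text{the time of each jump }a\to a+1\text{ of }y\text{ has density at most }\mu_y. \tag{12}
$$

With the slower rates $\mu_yw_1(a)/2$, the probability of level $a<T$ is exactly $e^{-\mu_ys/2}p_a$. This follows from the identity $p_{a-1}w_1(a-1)-p_aw_1(a)=-p_a$, whose first term is zero for $a=0$. Hence $\mathbb P(\Theta_y>S)\le e^{-\mu_yS/2}$. By independence,

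$$
\mathbb P(\mathcal G^c)\le Kq^T+2e^{-S/2}\le3h.
$$

*Step 2: reduction to timing errors.* Define

$$
A_1=\sum_x\mathbb E|\bar\Theta_x-\bar\Theta'_x|,\qquad A_2=\max_y\frac1T\int_0^S\mathbb E\Big|\sum_{x\ne y}\big(J_x(s)-J'_x(s)\big)\Big|\,ds.
$$

We claim that the outcomes differ on $\mathcal G$ with probability at most $6A_1+2A_2$.

Fix $y$. It needs $T-L_y$ draws, which leaves $G=H-T+L_y$ for the other symbols. For $G\ge0$, let $\Gamma$ be the earlier of $\min_{x\ne y}\Theta_x$ and the time of the $(G+1)$-th jump among the other symbols, taken to be infinite if there is none. On $\mathcal G$, the outcome is $y$ exactly when $G\ge0$ and $\Theta_y<\Gamma$.

If the first outcome is $y$ and the second is not, then $\Theta_y<\Gamma$ and $\Gamma'\le\Theta'_y$. On $\mathcal G$, one of two events must follow:

- $\Theta_y\in(0,S]$ lies between $\bar\Gamma'$ and $\bar\Gamma$;
- $\Gamma'\in(0,S]$ lies between $\bar\Theta_y$ and $\bar\Theta'_y$.

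For $a<T$ and $g\ge0$,

$$
\mathbb P(L_y=a,\,G=g)=p_a(1-\lambda)\lambda^{g+T-a}\le p_a(1-\lambda)\lambda^g.
$$

For an upper bound, we may therefore replace $G$ by an independent copy of $H$, shared by the two runs. The pairs $(\Theta_y,\Theta'_y)$ and $(\Gamma,\Gamma')$ are then independent. By (12), on $(0,\infty)$ the density of $\Theta_y$ is at most $\mu_y$, and that of $\Gamma'$ is at most $1+(1-\lambda)T\le2$. The two events have total probability at most

$$
\mu_y\,\mathbb E|\bar\Gamma-\bar\Gamma'|+2\,\mathbb E|\bar\Theta_y-\bar\Theta'_y|.
$$

Each value of $G$ has probability at most $1/T$. Thus the probability that $G$ separates two given jump counts is at most their absolute difference divided by $T$. Integrating over time gives $\mathbb E|\bar\Gamma-\bar\Gamma'|\le A_1+A_2$. Summing over $y$ and exchanging the two runs proves the claim.

*Step 3: bounding the timing errors.* Put $b=\lceil1/h\rceil$ and $\nu_x=\mu_xSq^{-L_x}$. We split the symbols according to their initial levels. Any one symbol contributes at most $S$ to $A_1$ or $A_2$. Those with $L_x\ge T-b$ therefore contribute at most $SKq^{T-b}\le CSh$ in total. Call each remaining symbol *heavy* if $\nu_x\ge1/25$, and *light* otherwise.

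For a heavy symbol, condition on $L_x=a$. By (10), each of its jump times has standard deviation at most

$$
\sigma_x=\frac1{\mu_x}\Big(\sum_{i=a}^{T-1}w(i)^{-2}\Big)^{1/2}\le\frac{C\sqrt h\,q^a}{\mu_x(1-q^{a+1})}.
$$

The integral $\int_0^\infty|J_x-J'_x|\,ds$ is the sum of the absolute differences between corresponding jump times, and there are at most $T$ of these. So the symbol contributes at most $C\sigma_x$ to either quantity. Heavy levels satisfy $q^a\le25\mu_xS$, which gives

$$
\mathbb E[\sigma_x\mathbf 1_{\rm heavy}]\le\frac{Ch^{3/2}}{\mu_x}(\mu_xS)^2\sum_{i\ge0}\frac{q^{2i}}{1-q^{i+1}}\le C\mu_x\sqrt h\,S^3.
$$

Here the series is at most $Ch^{-1}\log(1/h)$. The heavy symbols contribute at most $C\sqrt h\,S^3$ in total.

For a light symbol, the rates at levels $L_x,\dots,L_x+b$ are at most $4\nu_x/(hS)$. Consecutive rates in this range differ by at most $4\nu_x/S\le1/S$. Comparison with a Poisson process gives

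$$
\mathbb P(J_x(S)\ge b\mid L_x)\le\frac{(4\nu_x/h)^b}{b!}\le(4e\nu_x)^b\le C\,2^{-b}\nu_x^2.
$$

Since $\mathbb P(\nu_x\ge v)\le\mu_xS/v$, we have $\mathbb E[\nu_x^2\mathbf 1_{\rm light}]\le C\mu_xS$. A light symbol needs more than $b$ jumps to reach $T$. So the light symbols contribute at most $CS^22^{-b}$ to $A_1$. At the same cost, we may replace their counts in $A_2$ by $\min(J_x,b)$.

To bound the variance of these counts, condition on $L_x$ and let $\hat J$ be the jump count when the rate is held constant after $b$ jumps. Then $\min(\hat J,b)=\min(J_x,b)$. For $s\le S$, the count $\hat J(s)$ is the integral of its rate plus a martingale of variance at most $4\nu_x/h$. The rate is a $(1/S)$-Lipschitz function of $\hat J$, so

$$
\operatorname{sd}(\hat J(s))\le\sqrt{4\nu_x/h}+\frac1S\int_0^s\operatorname{sd}(\hat J(v))\,dv.
$$

Grönwall's inequality gives $\operatorname{Var}(\min(J_x(s),b)\mid L_x)\le C\nu_x/h$.

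Given all initial levels, the differences between the two runs' counts are centered and independent across symbols. Moreover, $\sum_x\mathbb E[\nu_x\mathbf 1_{L_x<T}]\le ShT$. The sum of the light differences therefore has second moment at most $CST$. Its contribution to $A_2$ is at most

$$
\frac{CS}{T}\sqrt{ST}\le C\sqrt h\,S^{3/2}.
$$

Adding the three classes gives $A_1+A_2\le C\sqrt h\,S^3$. With Steps 1 and 2, this proves the lemma and completes the proof of Theorem 1. ∎
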